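# Generalized terminal state constraint without a fallback: generic convergence and counterexamples for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract -** In Model Predictive Control (MPC) with a generalized terminal state constraint, the prediction may end at any steady state. Fagiano and Teel proved that the cost of this steady state becomes nearly optimal if the controller falls back on its previous solution whenever progress is insufficient. This paper asks whether the fallback is needed for linear systems with polytopic constraints. Suppose that the stage cost is continuous and strictly quasi-convex on the steady states, and that from each non-optimal steady state a cheaper one is reachable within the horizon. For almost every system, the plain receding horizon algorithm with a large terminal weight then brings the terminal cost arbitrarily close to the optimum, in finite time and from the whole feasibility set. Exceptional systems exist. A third-order linear-quadratic tracking problem has a periodic orbit that no terminal weight removes, and a larger problem fails for every horizon and every weight. We also determine exactly how many inputs must be applied between optimizations to exclude failure for all controllable single-input systems of a given order, assuming a strictly convex cost and interior terminal steady states.

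## 1 Introduction

A terminal equality constraint is the simplest way to obtain recursive feasibility in Model Predictive Control (MPC). It yields stability in *tracking MPC* [1] and a bound on the average cost in *economic MPC* [2], but only for states that can reach the optimal steady state within the horizon. Fagiano and Teel [3] enlarge this set by letting the prediction end at any steady state, whose stage cost is weighted by a factor $\beta$ and is not allowed to increase over time.

They give two algorithms. The plain one [3, Algorithm 2] applies the first input of each new solution. Its performance is guaranteed only when the optimal steady state is reachable from the start. On the rest of the feasibility set, which is the reason for generalizing the constraint, the guarantee concerns [3, Algorithm 3]. That algorithm discards the new solution and follows the old one unless the terminal cost improves by a prescribed amount. In the linear example of [3], this fallback is never triggered.

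Later work has modified the scheme in other ways. Müller, Angeli and Allgöwer [4] tune $\beta$ online and obtain bounds that depend on the limit behavior of the closed loop. To obtain a priori bounds, they replace the terminal equality by a terminal region [5]. Köhler, Müller and Allgöwer [6, Lemma 4 and Remark 6] keep the equality, for references in the interior of the constraints, but apply enough inputs in open loop to exploit local controllability. MPC for tracking [7, 8] changes the stage cost, measuring it relative to the terminal steady state.

We ask whether any modification is needed when the system is linear and the constraints are polytopes. Convexity and controllability turn out not to decide the question. Our results are the following.

- We introduce a condition, *normality*, that holds for almost every system. For normal systems, under the two assumptions stated in the abstract, the plain algorithm has the convergence property of [3, Algorithm 3]. The monotonicity constraint on the terminal cost can be dropped too (Theorem 1).
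- Without normality, the plain algorithm can cycle far from the target in a third-order linear-quadratic tracking problem, for every sequence of weights (Theorem 3). There is also a single linear-quadratic problem for which every horizon fails from some initial state (Theorem 5).
- For controllable single-input systems of order $n$, with strictly convex cost and interior terminal steady states, applying $r$ inputs per optimization always works if and only if $r\ge n$ or $n=2$ (Theorems 2 and 4). In this class the multi-step remedy of [6] cannot be shortened when $n\ge3$.

To our knowledge, Theorem 1 is the first a priori guarantee of near-optimality for the plain algorithm on its whole feasibility set. Normality is a discrete-time, state-constrained relative of the classical condition of time-optimal control [9]. The proof that it is generic adapts a determinant argument from convolutional coding [10, 11].

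Section 2 sets up the problem and Section 3 studies normality. Section 4 contains the convergence results, Section 5 the counterexamples, and Section 6 the conclusions.

## 2 Notation and problem formulation

Consider the system

$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb X\subset\mathbb R^n,\quad u(t)\in\mathbb U\subset\mathbb R^m, \tag{1}$$

where $\mathbb X$ and $\mathbb U$ are compact convex polytopes. The stage cost $l$ is continuous on $\mathbb X\times\mathbb U$. Let $\mathcal Z$ be a nonempty polytope of steady states, that is, of pairs $(x,u)\in\mathbb X\times\mathbb U$ with $x=Ax+Bu$. In [3], and in Theorems 2–5 below, $\mathcal Z$ consists of all such pairs. Theorem 1 also allows a tightened set, as used in [8].

**Definition 1** (Plans and chains). For a horizon $N\ge1$, a *plan* is a sequence $\pi=(x_k,u_k)_{k=0}^N$ satisfying (1) whose terminal pair $z(\pi)=(x_N,u_N)$ lies in $\mathcal Z$. The *shifted plan* $S\pi$ is obtained by deleting the first pair and repeating the last. A *chain* is a sequence of plans, each starting at the state $x_1$ of its predecessor.

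The plans form a polytope $\Pi$. Their initial states form the feasibility set $\mathcal F\subset\mathbb X$. The optimal control problem is

$$\mathcal P(\overline l,x):\quad\min_{\pi\in\Pi}\ \sum_{k=0}^{N-1}l(x_k,u_k)+\beta\,l(z(\pi))\quad\text{subject to}\quad x_0=x,\quad l(z(\pi))\le\overline l. \tag{2}$$

Solutions are understood to be global. If there are several, any one may be used.

**Algorithm 1** (Plain receding horizon control)

1. Given $x(0)\in\mathcal F$, choose $\overline l(0)$ such that (2) is feasible, and set $t=0$.
2. Solve $\mathcal P(\overline l(t),x(t))$ with a weight $\beta(t)\ge0$. Denote the solution by $\pi_t$, its terminal pair by $z(t)$ and its cost by $J(t)$.
3. Apply the first input of $\pi_t$, set $\overline l(t+1)=l(z(t))$, increase $t$ and return to step 2.

With a constant weight this is [3, Algorithm 2]. We also consider the *static version*, in which $\overline l\equiv+\infty$. Both are recursively feasible, because $S\pi_t$ is feasible at time $t+1$.

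**Definition 2** (Greedy plans). For $x\in\mathcal F$, let $\underline l(x)$ be the least terminal cost $l(z(\pi))$ of a plan from $x$. A plan attaining it is *greedy*.

By Hoffman's error bound [12], the set of plans from $x$ is Lipschitz in $x\in\mathcal F$ in the Hausdorff distance. Hence $\underline l$ is continuous. Let $z^s=(x^s,u^s)$ minimize $l$ on $\mathcal Z$, and put $l^s=l(z^s)$ and $\mathcal F^s=\{x\in\mathcal F:\underline l(x)=l^s\}$.

We use two estimates from [3]. Let $\eta=N(\max l-\min l)$. Comparing $\pi_t$ with a greedy plan gives, for $\beta(t)>0$,

$$l(z(t))\le\underline l(x(t))+\eta/\beta(t). \tag{3}$$

For a constant weight, comparing $\pi_{t+1}$ with $S\pi_t$ gives

$$J(t+1)\le J(t)-l(x(t),u(t))+l(z(t)). \tag{4}$$

Summing (4) shows that the average cost $\overline J_\infty=\limsup_{T\to\infty}\frac1T\sum_{t<T}l(x(t),u(t))$ is at most $\limsup_t l(z(t))$.

**Assumption 1** (Steady-state cost). The cost is strictly quasi-convex on $\mathcal Z$: for distinct $z,z'\in\mathcal Z$ and $0<\theta<1$, we have $l(z+\theta(z'-z))<\max\{l(z),l(z')\}$.

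Under Assumption 1, $z^s$ is unique, and all greedy plans from a given state have the same terminal pair. No convexity is required away from $\mathcal Z$.

**Assumption 2** (Descent). For every $z=(x,u)\in\mathcal Z$ other than $z^s$, we have $\underline l(x)<l(z)$.

**Remark 1.** Assumption 7 of [3] asks that, within $\underline N$ steps, every steady state can reach one that is optimal or cheaper by a fixed amount. It implies Assumption 2 for $N\ge\underline N$. Assumption 2 also follows from Assumption 1 if $\mathcal Z$ lies in the interior of $\mathbb X\times\mathbb U$ and

$$\operatorname{rank}[B\ \ AB\ \cdots\ A^{N-1}B]=n, \tag{5}$$

since $z+\theta(z^s-z)$ is then reachable from $z$ for small $\theta>0$.

## 3 Normal systems

For large $\beta$, the plans of Algorithm 1 are nearly greedy. If the greedy plan is unique, a controller that makes no progress has to keep its previous plan, just as the fallback prescribes. This section shows that the required uniqueness is generic.

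**Definition 3** (Extremal plans). A plan is *extremal* if there are vectors $p_1,\dots,p_N\in\mathbb R^n$, all nonzero, such that

$$\begin{aligned}u_k&\in\arg\max_{u\in\mathbb U}\,(B^\top p_{k+1})^\top u,&&0\le k<N,\\ x_k&\in\arg\max_{x\in\mathbb X}\,(A^\top p_{k+1}-p_k)^\top x,&&1\le k<N.\end{aligned} \tag{6}$$

Put $p_0=A^\top p_1$. If (6) holds, every admissible trajectory $(x'_k,u'_k)$ satisfies, for $0\le k<N$,

$$\begin{aligned}&p_{k+1}^\top(x'_{k+1}-x_{k+1})-p_k^\top(x'_k-x_k)\\&\qquad=(A^\top p_{k+1}-p_k)^\top(x'_k-x_k)+(B^\top p_{k+1})^\top(u'_k-u_k)\le0.\end{aligned} \tag{7}$$

**Definition 4** (Normality). Choose nonempty faces $\mathbb X_1,\dots,\mathbb X_{N-1}$ of $\mathbb X$ and $\mathbb U_0,\dots,\mathbb U_{N-1}$ of $\mathbb U$, the whole polytopes being allowed. Let $L_k$ and $M_k$ be the subspaces parallel to their affine hulls. The system is *$N$-normal* if there is no choice of faces for which both of the following hold.

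**I)** The equations $\delta x_{k+1}=A\delta x_k+B\delta u_k$, $0\le k<N$, have a nonzero solution with $\delta x_0=\delta x_N=0$, $\delta x_k\in L_k$ and $\delta u_k\in M_k$.

**II)** There are $p_1,\dots,p_N$, all nonzero, with $B^\top p_{k+1}\perp M_k$ for $0\le k<N$ and $A^\top p_{k+1}-p_k\perp L_k$ for $1\le k<N$.

**Remark 2.** Normality does not involve the cost. For $m=1$ and $\mathbb X_k=\mathbb X$, conditions I) and II) would give a linearly dependent subfamily of $B,AB,\dots,A^{N-1}B$ contained in a hyperplane. This is impossible if $N\ge n$ and any $n$ of these vectors are independent. Controllability requires independence only of the first $n$.

**Proposition 1.** Given $\mathbb X$, $\mathbb U$ and $N$, the system is $N$-normal for all $(A,B)$ outside the zero set of a nonzero polynomial. In particular, Lebesgue-almost every $(A,B)$ is $N$-normal for all $N$.

*Proof.* There are finitely many choices of faces, so it suffices to treat one. Choose bases of the $L_k$ and $M_k$ in echelon form: within each basis, the first nonzero entries occupy distinct positions. For an $n\times n$ matrix $E$, let $G(E,A,B)$ be the matrix of the map

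$$(\delta x,\delta u)\mapsto(A\delta x_k+B\delta u_k-E\delta x_{k+1})_{k=0}^{N-1},\qquad\delta x_0=\delta x_N=0.$$

It has $N$ blocks of $n$ rows. Call a column from $M_k$ *adjacent* to the rows of block $k$, and a column from $L_k$ adjacent to the rows of blocks $k-1$ and $k$. All other entries vanish. Call a minor *nontrivial* if its rows and columns can be matched in adjacent pairs.

The Appendix shows that every nontrivial minor is a nonzero polynomial in $(E,A,B)$. We can therefore fix an invertible $E$ for which the product of the nontrivial minors of $G=G(E,EA,EB)$ is a nonzero polynomial in $(A,B)$. Take $(A,B)$ outside its zero set.

Suppose first that every set $C$ of columns has at least $|C|$ adjacent rows. By Hall's theorem, some nontrivial minor uses all the columns. Then $G$ is injective and I) fails.

Otherwise, take a minimal set $C$ with fewer than $|C|$ adjacent rows, and let $R$ be the set of these rows. Delete one column to obtain $C'$. By minimality and Hall's theorem, $C'$ can be matched into $R$. Hence $|R|=|C'|$, and the submatrix on $R\times C'$ is nonsingular. The columns of $C'$ vanish outside $R$, so every left null vector of $G$ vanishes on $R$, which contains a whole block. But II) would give the left null vector $(E^{-\top}p_1,\dots,E^{-\top}p_N)$, which has no zero block. Thus II) fails. $\square$

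**Proposition 2.** Let Assumption 1 hold.

**a)** A greedy plan with terminal cost above $l^s$ is extremal, with multipliers satisfying $p_N^\top(x^s-x_N)>0$.

**b)** The set of extremal plans is closed.

**c)** If the system is $N$-normal, an extremal plan is the only plan with its initial state and terminal pair.

*Proof.* **a)** Let $z$ be the terminal pair. Let $\mathcal R$ be the polytope of states $x'_N$ reachable from $x_0$ with $u'_k\in\mathbb U$ and $x'_k\in\mathbb X$ for $k<N$. For $0<\theta<1$, the pair $z+\theta(z^s-z)\in\mathcal Z$ is cheaper than $z$, so its state is not in $\mathcal R$. Some inequality defining $\mathcal R$ is therefore active at $x_N$ and violated in the direction $x^s-x_N$. Its normal $p_N$ satisfies $p_N^\top(x^s-x_N)>0$, and the plan solves the linear program of maximizing $p_N^\top x'_N$.

The Lagrange multipliers of the dynamics in this program satisfy (6). Applying (7) to the constant trajectory $z^s$ gives

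$$p_k^\top(x^s-x_k)\ge p_N^\top(x^s-x_N)>0,$$

so no $p_k$ vanishes.

**b)** Each sequence of multipliers selects faces of $\mathbb X$ and $\mathbb U$ through (6). The plans lying in these faces form a closed set, and there are finitely many choices of faces.

**c)** Apply (7) to a second plan with the same endpoints and sum over $k$. The sum is zero, so each nonpositive term on the right vanishes. Both plans therefore lie in the faces selected by (6). These faces satisfy II). If the plans were different, their difference would satisfy I). $\square$

Let $\mathcal K$ denote the closure of $\mathcal F\setminus\mathcal F^s$.

**Proposition 3.** Let Assumptions 1–2 hold and let the system be $N$-normal. Let $(\pi_t)_{t\ge0}$ be a chain of greedy plans, all starting in $\mathcal K$ and all having the same terminal cost. Then $\pi_N$ is the constant plan at $z^s$, and it is extremal.

*Proof.* Approximate $x\in\mathcal K$ by states outside $\mathcal F^s$ and take a limit of greedy plans from these states. The limit is greedy by continuity of $\underline l$, and extremal by Proposition 2-a) and b). By Proposition 2-c), it is the only greedy plan from $x$.

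Along the chain, $S\pi_t$ has the same initial state and terminal cost as $\pi_{t+1}$. It is therefore greedy, so $\pi_{t+1}=S\pi_t$. Hence $\pi_N$ is the constant plan at $z(\pi_0)$. As this plan is greedy, Assumption 2 forces $z(\pi_0)=z^s$. $\square$

## 4 Guaranteed properties without a fallback

**Theorem 1.** Let Assumptions 1–2 hold and let the system be $N$-normal. Apply Algorithm 1 or its static version from any $x(0)\in\mathcal F$. All constants below are independent of the initialization.

**a)** (terminal and average cost) For every $\epsilon>0$ there are $\underline\beta(\epsilon)$ and $T(\epsilon)$ such that, if $\beta(t)\ge\underline\beta(\epsilon)$ for all $t$, then

$$l(z(t))\le l^s+\epsilon\qquad\forall t\ge T(\epsilon).$$

If the weight is also constant, then $\overline J_\infty\le l^s+\epsilon$.

**b)** (entry into $\mathcal F^s$) Suppose also that (5) holds and that $z^s$ is interior to $\mathbb X\times\mathbb U$. There are $\beta_0$ and $T_0$ such that, for every constant $\beta\ge\beta_0$, any $T_0+1$ consecutive states include one in $\mathcal F^s$. Moreover,

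$$l(z(t))\le l^s+(T_0+1)\eta/\beta\qquad\forall t\ge T_0.$$

**c)** (tracking MPC) Under the hypotheses of b), let $l=\|x-x^s\|_Q^2+\|u-u^s\|_R^2$ with $Q,R\succ0$. For every sufficiently large constant $\beta$, the state $x^s$ is exponentially stable on all of $\mathcal F$.

*Proof.* We use two observations. By (3) and continuity of $\underline l$, a termwise limit of closed-loop chains with weights tending to infinity is a chain of greedy plans. Along a greedy chain the terminal cost is non-increasing, because $S\pi_t$ is a plan from the next state. All limits below are taken along subsequences, using compactness of $\Pi$.

**a)** Suppose the claim fails for some $\epsilon$. For each $i$ there is then a closed loop with weights at least $i$ and a time $t_i\ge i$ with $l(z(t_i))>l^s+\epsilon$. Move $t_i$ to the time origin and let $i\to\infty$. This gives a two-sided greedy chain whose terminal cost at time zero is at least $l^s+\epsilon$.

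As $t\to-\infty$, its terminal cost converges to some $c\ge l^s+\epsilon$. A limit of time shifts towards $-\infty$ is a greedy chain with constant terminal cost $c$, so all its states lie outside $\mathcal F^s$. Proposition 3 gives $c=l^s$, a contradiction. The bound on $\overline J_\infty$ follows from (4).

**b)** If the first claim fails, there are arbitrarily long closed-loop segments outside $\mathcal F^s$ with arbitrarily large weights. Their limit is a greedy chain with states in $\mathcal K$. A limit of time shifts towards $+\infty$ has, in addition, constant terminal cost. By Proposition 3, the constant plan at $z^s$ is extremal.

Since $z^s$ is interior, (6) gives $p_k=A^\top p_{k+1}$ and $B^\top p_{k+1}=0$. Then (5) forces $p_N=0$, a contradiction.

For the estimate, (3) gives $l(z(\tau))\le l^s+\eta/\beta$ whenever $x(\tau)\in\mathcal F^s$. It also gives $l(z(t+1))\le l(z(t))+\eta/\beta$ at all times.

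**c)** Translate $z^s$ to the origin and let $\lambda$ be the least eigenvalue of $Q$, so that $J(t)\ge\lambda\|x(t)\|^2$. By (5) and interiority, there are $\rho>0$ and $\gamma\ge\lambda$ such that every $x$ with $\|x\|\le\rho$ has a plan ending at the origin with cost at most $\gamma\|x\|^2$. These constants do not depend on $\beta$.

Take $\beta\ge2\gamma/\lambda$. If $J(t)\le\lambda\rho^2$, then $\|x(t)\|\le\rho$, and so $\beta\,l(z(t))\le J(t)\le\gamma\|x(t)\|^2$. By (4),

$$J(t+1)\le J(t)-\tfrac\lambda2\|x(t)\|^2\le\Big(1-\frac\lambda{2\gamma}\Big)J(t).$$

Thus $J$ decays geometrically from the first time at which $\|x(t)\|\le\rho_1:=\rho\sqrt{\lambda/\gamma}$.

Now take $\epsilon=\lambda\rho_1^2/2$ and also $\beta\ge\underline\beta(\epsilon)$. After time $T(\epsilon)$, (4) decreases $J$ by at least $\epsilon$ whenever $\|x(t)\|>\rho_1$. Since $0\le J\le(N+\beta)\max l$, the ball of radius $\rho_1$ is reached in uniformly bounded time. As $\mathcal F$ is bounded, exponential stability on $\mathcal F$ follows. $\square$

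**Remark 3.** In part a), the steady states, including $z^s$, may lie on the boundary of the constraints. If instead $\mathcal Z$ is tightened to lie in the interior and $N\ge n$, then Remark 1 and Proposition 1 show that a) and b) hold for almost every $(A,B)$ and every cost satisfying Assumption 1.

For systems that are not known to be normal, one can optimize less often. The *$r$-step version* of Algorithm 1 solves (2) at times $0,r,2r,\dots$ and applies the first $r$ inputs of each plan, with $\overline l$ equal to the previous terminal cost. The case $r\ge n$ below follows the idea of [6] and is included for completeness.

**Theorem 2.** Let $m=1$, let $(A,B)$ be controllable, let $l$ be strictly convex and let $N\ge\max\{n,r\}$. Fix $\overline l(0)$, and suppose that all steady states of cost at most $\overline l(0)$ are interior to $\mathbb X\times\mathbb U$. Assume that $r\ge n$ or $n=2$. Then, for every $\epsilon>0$ and all sufficiently large constant $\beta$, the $r$-step version satisfies

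$$\lim_{j\to\infty}l(z(jr))\le l^s+\epsilon$$

from every state at which it is initially feasible.

*Proof.* Let $r\ge n$. A plan shifted $r$ times rests at its terminal pair $z$ during its last $n$ steps. By controllability, these steps can be altered to end at $z+\theta(z^s-z)$. By compactness and interiority, a single $\theta\in(0,1)$ works for all $z$ of cost at most $\overline l(0)$. Convexity and (3) give

$$l(z(t+r))-l^s\le(1-\theta)\big(l(z(t))-l^s\big)+\eta/\beta.$$

The limit is therefore at most $l^s+\eta/(\theta\beta)$.

It remains to treat $n=2$, $r=1$. Choose $h\ne0$ with $h^\top B=0$, and put $y=h^\top(x-x^s)$. Controllability gives $h^\top AB\ne0$. Thus two consecutive values of $y$ determine the state, and three determine the input as well. In particular, $y$ is a coordinate on the segment $\mathcal Z$.

If the claim fails, there are closed loops with weights $\beta_i\to\infty$ whose terminal costs decrease to limits $c_i\to c>l^s$. For fixed $i$, average the Dirac measures at the first $T$ time shifts of the closed-loop chain, and take a weak limit on the compact space $\Pi^{\mathbb N}$ as $T\to\infty$. The result is the law of a stationary random chain that satisfies (3) and has terminal cost $c_i$. By (4), its mean stage cost is at most $c_i$. A further weak limit in $i$ gives a stationary chain of greedy plans with terminal cost $c$ and

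$$\mathbb E\,l(x(t),u(t))\le c. \tag{8}$$

In this chain each $S\pi_t$ is greedy, so the terminal pair $z$ does not depend on $t$. At most two points of $\mathcal Z$ have cost $c$. Conditioning on a suitable one preserves stationarity and (8), so we may take $z$ deterministic. Choose the sign of $h$ so that its coordinate $y_z$ is positive.

Apply Proposition 2-a) to $S\pi_t$. Its input at step $N-1$ is interior, so $B^\top p_N=0$. Since $p_N^\top(x^s-x_N)>0$, the vector $p_N$ is a negative multiple of $h$. Summing (7) along the trajectory of the chain then gives $y(t+1+N)\ge y_z$.

By stationarity, $\mathbb E(x(t),u(t))$ belongs to $\mathcal Z$. By (8) and Jensen's inequality its cost is at most $c$, so its coordinate is at most $y_z$. Hence, almost surely, $y(t)=y_z$ for all $t>N$, and $x(t)$ is the state of $z$. Greediness now says that no cheaper steady state is reachable from $z$. This is false, because $z$ is interior and $N\ge2$. $\square$

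## 5 Examples

### 5.1 A third-order tracking problem

The first two examples have the form

$$y_{t+1}=\sum_{i=0}^{n-1}a_iy_{t-i}+u(t),\qquad\sum_ia_i=1,\qquad\sum_i|a_i|\le3, \tag{9}$$

with state $x(t)=(y_{t-n+1},\dots,y_t)$ and cost $l=\|x\|^2+u^2$. These systems are controllable, and their steady states have constant $y$ and zero input. Within a plan, we index $y$ so that the present value is $y_0$.

**Proposition 4.** In (9), let $N\ge n\ge2$ and let $|u|\le\mu$ on $\mathbb U$. Suppose that a plan $\pi^*$ has $y^*_j>4N\mu$ for $1\le j\le N$, and that every plan from the same state has $y_j\ge y_j^*$ for all $j$. Then $\pi^*$ is the unique solution of (2), for every $\beta\ge0$ and every feasible $\overline l$.

*Proof.* The plan $\pi^*$ is greedy, hence feasible. For another plan, let $d=\max_j(y_j-y_j^*)>0$. Since $y_N=y_{N-1}$, the maximum is attained at some $j<N$. The state terms of the running cost therefore increase by more than $8N\mu d$. Each of the $N$ inputs changes by at most $4d$, so its square decreases by at most $8\mu d$. The terminal cost does not decrease. $\square$

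For $\alpha\in[1/2,1]$, consider

$$y_{t+1}=(1-\alpha)y_t+(1+\alpha)y_{t-1}-y_{t-2}+u(t), \tag{10}$$

with $\mathbb U=[-1,3]$, $\mathbb X=[-200,200]^3$ and $N=4$. The inputs $\delta,\alpha\delta,-\delta$ move a steady state by $\delta$ and lie in $\mathbb U$ when $|\delta|\le1$. Thus [3, Assumption 7] holds with $\underline N=3$, uniformly in $\alpha$.

**Theorem 3.** Apply Algorithm 1 or its static version to (10) from $x(0)=(99+1/\alpha,\,99,\,100)$, with any weights $\beta(t)\ge0$.

**a)** (periodic orbit) If $\alpha=1$, then $y_t$ alternates between $100$ and $99$ forever, and the terminal steady state always has $y=100$.

**b)** (slow progress) If $\alpha<1$, then $y_{2k+2}=y_{2k}-(1-\alpha)/\alpha$ as long as $y_{2k}>50$.

*Proof.* Write $\Delta_j=y_j-y_{j-1}$. The terminal constraint leaves only $\Delta_1$ and $\Delta_2$ free, and the planned inputs are

$$u_0=\Delta_1+\alpha\Delta_0-\Delta_{-1},\quad u_1=\Delta_2+\alpha\Delta_1-\Delta_0,\quad u_2=\alpha\Delta_2-\Delta_1,\quad u_3=-\Delta_2.$$

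Suppose that $(\Delta_{-1},\Delta_0)=(-1/\alpha,1)$, as at time zero. The bounds $u_1,u_3\ge-1$ give $\Delta_1\ge-\Delta_2/\alpha$ and $\Delta_2\le1$. Hence

$$\Delta_1\ge-1/\alpha,\qquad\Delta_1+\Delta_2\ge1-1/\alpha.$$

Both bounds are attained by $(\Delta_1,\Delta_2)=(-1/\alpha,1)$, whose inputs $\alpha,\,-1,\,\alpha+1/\alpha,\,-1$ are admissible.

Suppose next that $(\Delta_{-1},\Delta_0)=(1,-1/\alpha)$. The bounds $u_0,u_2\ge-1$ give $\Delta_1\ge1$ and $\Delta_2\ge0$. Both are attained by $(1,0)$, whose inputs are $-1,\,\alpha+1/\alpha,\,-1,\,0$.

While $y_{2k}>50$, the values predicted by these two plans exceed $4N\mu=48$. By Proposition 4 the controller selects them, and the two cases alternate. $\square$

For $\alpha=1$ we have $A^3B=2AB-B$, a dependence of the kind described in Remark 2. At even times the shifted plan would settle at $y=100$, and progress would then resume. A second greedy plan first dips to $99$. It is cheaper, so settling is postponed indefinitely. Since the weights are arbitrary, no self-tuning rule for $\beta$ removes the orbit.

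### 5.2 Multi-step implementations

**Theorem 4.** Let $n\ge3$ and $1\le r<n$. There is a problem with $l=\|x\|^2+u^2$, satisfying all the other hypotheses of Theorem 2, and an initial state from which the $r$-step version keeps the terminal cost at a value above $l^s$. This value is independent of time and of the weights.

*Proof.* For $r=1$, take (10) with $\alpha=1$ and store $n$ values of $y$ in the state. Set $N=n+1$, let the past values alternate between $Y$ and $Y-1$ with $Y>12N+1$, and take $\mathbb X=[-2Y,2Y]^n$. The proof of Theorem 3 applies unchanged.

For $r\ge2$, take

$$y_{t+1}=2y_{t+1-r}-y_{t-r}+u(t),\qquad\mathbb U=[-1,2r-2],\qquad N=n+r-1,$$

with $Y>8N(r-1)+r$ and $\mathbb X=[-2Y,2Y]^n$. Put $v_j=y_j-Y$. Let the past values follow the $r$-periodic sequence defined by $v_j=j-r$ for $1\le j\le r$.

A plan is constant from index $r$ on. For $2\le j\le r$, its input is $u_{j-1}=v_j-(j-r)-1$, so $v_j\ge j-r$. In particular $v_r\ge0$. The bound $u_r=v_r-2v_1\le2r-2$ then gives $v_1\ge1-r$.

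The choice $v_j=j-r$ for $1\le j\le r$ attains all these bounds. It is admissible, since

$$u_0=r-1,\quad u_1=\dots=u_{r-1}=-1,\quad u_r=2r-2,\quad u_{r+i-1}=r-i-1\ \ (2\le i\le r),$$

and all later inputs vanish. By Proposition 4 it is selected, and after $r$ steps the initial state recurs.

In both cases the terminal cost stays at $nY^2$. The choice $\overline l(0)=nY^2$ satisfies the interiority hypothesis. $\square$

### 5.3 A tracking problem for which every horizon fails

The orbits above use a particular horizon. The last example shows that tuning $N$ is not a general remedy either.

**Theorem 5.** There is a controllable linear system, with polytopic constraints and cost $\|x-x^s\|^2+\|u-u^s\|^2$, that has the following properties.

**a)** The target $z^s$ is interior and can be reached in $80$ steps from every admissible steady state.

**b)** For every $N\ge1$ there is an $x(0)\in\mathcal F$ from which Algorithm 1 and its static version, with any weights $\beta(t)\ge0$, follow a periodic orbit that does not contain $x^s$.

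*Proof.* We construct four systems, indexed by $b\in\{0,1,2,3\}$, and take their product. System $b$ has input $u(t)=(w_{t+1},y_{t+1})$. Its state stores the last $10+b$ values of $w$ and the last $8+b$ values of $y$. All entries satisfy $0\le w\le2$ and $|y|\le17$. In addition, we require

$$e_j:=2w_{j-4}-w_j\ge0,\qquad w_{j-1}+w_j\ge1, \tag{11}$$

$$y_j-y_{j-1}\ge\max\{0,\,w_j-w_{j-4}\}-\min\{e_{j-2},\dots,e_{j+3}\}. \tag{12}$$

Imposing (11) at $j=t$ and (12) at $j=t-3$ gives polytopic constraints on $x(t)$. The target is $w\equiv1$, $y\equiv0$, and it satisfies all the constraints strictly.

**a)** A steady state has $w\in[1/2,2]$. Move $w$ monotonically to $1$ in steps of at most $1/32$, and $y$ to $0$ in steps of at most $1/4$. Then $|w_j-w_{j-4}|\le1/8$ and $e_j\ge3/8$, so (11) and (12) hold. All stored values equal their targets within $80$ steps.

**b)** Let $N\ge12$, and write $N=4q+8+b$ with $q\ge1$. Start the other three systems at their targets. The cost is separable, so we can minimize it in each system separately. The minimizer found below is greedy, and hence satisfies any feasible bound $\overline l$.

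Put $\sigma=2^{-q-1}$. Let the present time be $t\in\{0,1\}$, and suppose that for $j\le t$

$$w_j=\sigma\ \ (j\text{ even}),\qquad w_j=1\ \ (j\text{ odd}),\qquad y_j=15. \tag{13}$$

The terminal constraint makes $w_j$ constant for $j\ge t+4q-1$ and $y_j$ constant for $j\ge t+4q+1$. For indices above $t$, define a candidate by

$$w^*_{4i}=\min\{2^i\sigma,\tfrac12\},\qquad w^*_{4i+2}=\min\{2^{i+1-t}\sigma,\tfrac12\},\qquad y^*_j=15+\sum_{\substack{t<i\le j\\ i\text{ even}}}(w_i^*-w_{i-4}^*).$$

For odd $j$, put $w_j^*=1$ if $j<t+4q-1$, and $w_j^*=1/2$ otherwise.

This is a plan. No value of $w^*$ more than doubles in four steps. Two neighboring values either include a $1$ or both equal $1/2$. Each increment of $y^*$ equals $\max\{0,w_j^*-w_{j-4}^*\}$, and $15\le y^*_j\le16$. Both sequences are constant from the required indices on.

Now consider any plan from the same state, with terminal value $\overline w$. By (11),

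$$\tfrac12\le\overline w=w_{4q}\le2^q\sigma=\tfrac12.$$

Hence $\overline w=1/2$, and $w_{4i}=w^*_{4i}$ and $e_{4i}=0$ for $1\le i\le q$. If $t=0$, then $w_{4q-1}=1/2$, so $w_{4q-2}\ge1/2$. If $t=1$, then $w_{4q+2}=1/2$. Using $e_j\ge0$ backwards gives, in both cases,

$$d_j:=w_j-w_j^*\ge0\qquad\text{for all even }j.$$

Also $d_j=0$ for $j\le t$ and for $j\ge4q$.

For $t<j\le t+4q+1$, the minimum in (12) includes one of $e_4,e_8,\dots,e_{4q}$, so it is zero. Summing (12) and telescoping gives

$$y_j-y_j^*\ge d_{j'}+d_{j'-2}\ge0,$$

where $j'$ is the largest even integer not exceeding $j$. For later indices both sequences are constant. In particular, the candidate is greedy.

It remains to compare running costs. At odd indices, $w_j^*$ is either forced or equal to the target. At an even index with $t<j<4q$,

$$(w_j-1)^2-(w_j^*-1)^2\ge-2d_j,\qquad y_j^2-(y_j^*)^2\ge30d_j.$$

The first difference occurs at most $14$ times in the running cost, and the second at least once. All remaining differences are nonnegative. The candidate is therefore optimal for every $\beta\ge0$, and unique by strict convexity. Its first input continues the pattern (13), both for $t=0$ and for $t=1$. The closed loop thus has period two.

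Finally, let $N\le11$. Start system $b=3$ at the steady state $w=1/2$, $y=0$, and the others at their targets. Its terminal state still stores the present value of $w$, so every plan has $w\equiv1/2$. The optimal plan keeps $y\equiv0$, and the state never moves. $\square$

For $N\ge80$, part a) gives [3, Assumption 7], so the convergence theorem for the algorithm with fallback applies to this same problem.

## 6 Conclusions

For linear systems with polytopic constraints, under Assumptions 1–2 and with a large terminal weight, the fallback of [3] is unnecessary outside a set of systems of measure zero. So is the monotonicity constraint on the terminal cost. On the exceptional set the plain algorithm can fail even for linear-quadratic tracking, and tuning the weight or the horizon need not help.

The constants in Theorem 1 come from compactness and are not explicit. Theorem 3-b) shows that, near an exceptional system, progress can be arbitrarily slow for every weight. Whether a similar generic result holds for nonlinear systems is left open.

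## Appendix

*Proof that the nontrivial minors of $G(E,A,B)$ are nonzero polynomials.* As in the constructions of superregular matrices in [10, 11], we choose the entries so that one term of the determinant cannot cancel.

Suppose first that all basis vectors are coordinate vectors. Give row $i$ of block $k$ the position $\rho=k+i/n$, where $0\le i<n$. Give coordinate $j$ of $(\delta x_k,\delta u_k)$ the position $\gamma=k+j/(n+m)$, where $0\le j<n+m$. A column is adjacent to block $k$ exactly when

$$k\le\gamma<k+1+n/(n+m). \tag{14}$$

Set each adjacent entry equal to $\tau^{(\rho-\gamma)^2}$, with $\tau>0$. This assignment is invariant under a shift of $k$, so it comes from a single triple $(E,A,B)$.

Each adjacent matching contributes $\pm\tau^{\sum(\rho-\gamma)^2}$ to the minor. Suppose that a matching pairs $\rho$ with $\gamma$ and $\rho'$ with $\gamma'$, where $\rho<\rho'$ and $\gamma>\gamma'$. Both endpoints in (14) increase with $k$, so exchanging the two columns preserves adjacency. The exchange lowers the exponent by $2(\rho'-\rho)(\gamma-\gamma')>0$. The order-preserving matching is therefore the only one with the least exponent, and the minor is nonzero for small $\tau$.

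For general echelon bases, replace $(E,A,B)$ by $(ED_n,AD_n,BD_m)$, where $D_d=\operatorname{diag}(s,s^2,\dots,s^d)$. This has the effect of replacing each basis vector $v$ by $D_nv$ or $D_mv$. If the first nonzero entry of $v$ is in position $i$, divide its column by $s^i$. As $s\to0$, that column tends to a nonzero multiple of the column of the $i$-th coordinate vector. These coordinate vectors are distinct within each basis, and adjacency is unchanged. The rescaled minor thus tends to a nonzero multiple of a nontrivial minor already treated, so it is not identically zero. $\square$
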